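\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[round]{natbib}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\T}{\intercal}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}
\allowdisplaybreaks

\begin{document}
\title[The price of time consistency]{The price of time consistency for a mean-variance insurer that rebalances at jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

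\begin{abstract}
We study a mean-variance insurer that revises its portfolio on a calendar of mesh $h$ and also at certain jumps of the market, which arrive at a finite positive rate. Each revision is made by a different self, and we consider exact subgame perfect equilibria in rules that may depend on earlier positions. Stock returns are L\'evy processes with a nondegenerate Brownian part and a nonzero risk premium. We allow an independent longevity asset with bounded Sharpe ratio and a square-integrable liability that is fixed one period before it is paid. Then every square-integrable strategy is a limit of strict equilibrium outcomes as $h\to0$, whereas without the jump dates the equilibrium is unique. For a single stock and no liability we give asymptotically matching necessary and sufficient conditions for a strategy to be an equilibrium outcome. If in addition the jumps have a fourth moment, the best equilibrium falls short of the pre-commitment optimum by an amount asymptotic to $\sqrt h$ times an explicit constant. This constant is not determined by the mean and variance of returns.
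\end{abstract}
\maketitle

\section{Introduction}

A life insurer that sells unit linked contracts is exposed to the stock market and to mortality, and either can move abruptly. This is the reason for modeling both by jump-diffusions. It is also a reason to expect that the insurer will not wait for its next scheduled review once a large move has occurred. We show that this detail of timing changes the answer to the dynamic mean-variance problem.

The criterion of \citet{markowitz} is time-inconsistent: the strategy that is optimal at the outset, called the \emph{pre-commitment} strategy, ceases to be optimal later. Following \citet{strotz}, one regards the decision makers at different dates as players, or selves, and looks for a subgame perfect equilibrium. In continuous time this leads to the strategy of \citet{bc} and to the extended Hamilton-Jacobi-Bellman (HJB) system of \citet{bkm}. Several results single out this solution. \citet{lindensjo} shows that regular feedback equilibria of diffusion models solve the extended HJB system, and \citet{hjz} prove uniqueness of the open-loop equilibrium in a complete market. \citet{czichowsky} obtains the continuous-time solution as the limit of backward induction on deterministic partitions. \citet{desmettre} proves first-order convergence of Markov equilibria on such partitions for a smooth, uniformly elliptic class of problems. The solution is expensive. With constant Sharpe ratio $\theta$, horizon $T$ and risk aversion $\gamma$, it falls short of pre-commitment by
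\begin{equation}\label{eq:gap}
\frac{e^{\theta^2T}-1-\theta^2T}{2\gamma}.
\end{equation}

Our starting point is \citet{bs}, who treat an insurer trading stocks and a longevity bond. They extend the necessity result to jump-diffusions and find the equilibrium explicitly when there is no liability. Their simulations indicate that its mean and variance hardly react to the law of the jumps, or to replacing the jumps by Brownian noise of equal variance. This raises two questions. Does subgame perfection itself force an insurer in a market with jumps to follow this solution? If not, what does time consistency really cost?

We answer them in the game where the insurer decides on a calendar of mesh $h$ and at \emph{shocks}, a prescribed class of jumps with finite positive intensity. There are almost surely finitely many decisions. Equilibria are exact: we use neither infinitesimal deviations nor a tolerance. Throughout, stock returns are L\'evy processes with a nondegenerate Brownian part and a nonzero premium.

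Our first result is a folk theorem (Theorem \ref{thm:folk}). It allows an independent longevity asset with bounded Sharpe ratio, and any square-integrable liability that is fixed by the date $T-h$. Every square-integrable strategy is then a limit of outcomes of strict equilibria as $h\to0$. Without shocks there is exactly one equilibrium. Secondly, for one stock and no liability, we describe the whole set of equilibrium outcomes (Theorem \ref{thm:char}). Up to an arbitrarily small change of the time scale, they are the strategies whose remaining squared distance from the usual solution stays, in conditional mean, below an explicit barrier. Thirdly, in the same setting and with a fourth moment of the jumps, we compute the price of time consistency (Theorem \ref{thm:price}). For the best equilibrium, \eqref{eq:gap} is replaced by a quantity asymptotic to $\sqrt h$ times an explicit integral. The integral depends on the share of the variance that is Brownian. Our equilibria use a memory with four states. They are not of feedback type, and they do not contradict the necessity theorems above.

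The mechanism is as follows. Adding a long or a short position of a given size to the usual strategy costs the self who holds it the same amount. The two positions have different expected gains, however. If their sign is chosen according to the profit or loss of an earlier self, that self suffers additional variance. This is the punishment for disobedience. It is available up to the horizon, because the possibility of one more shock means that no self knows that it is the last.

The idea of sustaining ever smaller concessions before a deadline is due to \citet{bd} and, for Poisson revision times, to \citet{kk}. That tiny incentives can be amplified in smooth finite games was observed by \citet{conlon}. Punishing those who fail to punish goes back to \citet{abreu}, and \citet{bry} use history-dependent equilibria as a means of self-control in an infinite-horizon savings problem. What we add is the punishment through variance, the proof that asymptotically no equilibrium can punish harder, and the resulting sharp formulas.

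Section 2 describes the market and the decision dates. Section 3 defines the game and its history-independent solution. Section 4 contains the construction of equilibria and the folk theorem. Section 5 gives the matching conditions, and Section 6 the price of time consistency. One existence proof is placed in the Appendix.

\medskip
\textbf{Notation.} We write $x^\T$ for the transpose, $x\cdot y$ for the scalar product and $x_+=\max(x,0)$. The first unit vector is $\mathbf e$, and $\sgn0=1$. The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise they do not depend on $h$, on the date or on the liability. Limits refer to $h=T/K\to0$ with $K\in\mathbb N$. Relations between random variables hold almost surely.

\section{Model Setup}

Fix $T>0$. Let $W$ be a multidimensional and $\bar W$ a scalar Brownian motion. Let $N$ and $\bar N$ be Poisson random measures with marks in $\R^m\setminus\{0\}$ and $\R\setminus\{0\}$ and L\'evy measures $\vartheta$ and $\bar\vartheta$. These four objects are independent, and $(\F_t)_{t\in[0,T]}$ is their augmented filtration. As in \citet{bs}, there are a bank account with constant interest rate, $m$ stocks and a longevity asset. The cumulative excess returns $R=(R^S,R^Y)$ start at zero and satisfy
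\begin{align*}
dR^S_t&=\tilde\mu\,dt+\sigma\,dW_t+\int x\,\big(N(dt,dx)-\vartheta(dx)dt\big),\\
dR^Y_t&=\nu_L(t)\,dt+\sigma_L(t)\,d\bar W_t+\int\eta_L(t,x)\,\big(\bar N(dt,dx)-\bar\vartheta(dx)dt\big).
\end{align*}

\begin{assumption}\label{ass}
Throughout the paper the following hold.
\begin{enumerate}[(i)]
\item $\tilde\mu$ and $\sigma$ are constant, $\tilde\mu\ne0$, $\sigma\sigma^\T$ is invertible and $\int|x|^2\vartheta(dx)<\infty$.
\item $\nu_L,\sigma_L,\eta_L$ are predictable for the filtration of $(\bar W,\bar N)$. The process $c^Y_t=\sigma_L(t)^2+\int\eta_L(t,x)^2\bar\vartheta(dx)$ is positive for $t<T$, $\E\int_0^Tc^Y_tdt<\infty$, and $\nu_L^2/c^Y$ is bounded.
\end{enumerate}
The longevity asset may be left out, in which case (ii) is void.
\end{assumption}

After relabeling the stocks and possibly changing the sign of one coordinate, we have $\tilde\mu_1>0$. Put $c^S=\sigma\sigma^\T+\int xx^\T\vartheta(dx)$ and $b_t=(\tilde\mu,\nu_L(t))$. Let $c_t$ be the block diagonal matrix with blocks $c^S$ and $c^Y_t$, and write $|x|_t^2=x^\T c_tx$. By assumption there is a constant $\Lambda$ with $|x\cdot b_t|\le\Lambda|x|_t$.

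All amounts are expressed in money of date $T$. A \emph{strategy} is a predictable process $u$ of amounts held in the risky assets such that $\|u\|^2=\E\int_0^T|u_t|_t^2dt<\infty$. The set of strategies is $\U$. With initial capital $p$ and a liability $D\in L^2(\F_T)$, the terminal surplus is
\[
X(u)=p+\int_0^Tu_t\cdot dR_t-D.
\]

\begin{example}
Let $\hat\lambda\ge0$ be the force of mortality of the insured, which may differ from the one underlying the longevity asset. Let $S^1$ be the price of the first stock. A unit linked endowment with guarantee $g$, whose benefit is determined at the date $T-h$, gives $D=\max(S^1_{T-h},g)\exp(-\int_0^{T-h}\hat\lambda_tdt)$.
\end{example}

Two elementary estimates are used repeatedly. Suppose that $u$ vanishes outside $(\tau,\tau+s]$, where $\tau$ is a stopping time and $s$ is $\F_\tau$-measurable, and let $Q^2=\E[\int|u_t|_t^2dt\,|\,\F_\tau]$. The martingale part of $\int u\cdot dR$ has conditional $L^2$ norm $Q$, and the drift part has conditional $L^2$ norm at most $\Lambda\sqrt s\,Q$. Hence
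\begin{equation}\label{eq:sd}
(1-\Lambda\sqrt s)\,Q\le\Var\Big(\int u\cdot dR\,\Big|\,\F_\tau\Big)^{1/2}\le(1+\Lambda\sqrt s)\,Q.
\end{equation}
Next, for nonnegative variables $g_j$ and increasing $\sigma$-fields $\mathcal G_j$, the dual form of Doob's inequality states that
\begin{equation}\label{eq:doob}
\E\Big(\sum_j\E[g_j|\mathcal G_j]\Big)^2\le4\,\E\Big(\sum_jg_j\Big)^2.
\end{equation}
It also holds conditionally on the first $\sigma$-field.

We turn to the decision dates. Fix Borel sets $E,\bar E$ with $\varrho=\vartheta(E)+\bar\vartheta(\bar E)<\infty$. A \emph{shock} is a point of $N$ with mark in $E$ or a point of $\bar N$ with mark in $\bar E$. Shocks thus form a Poisson process of rate $\varrho$. The \emph{calendar dates} are the multiples of $h=T/K$. Let $\tau_0=0$, and let $\tau_{n+1}$ be the first calendar date or shock after $\tau_n$, with $\tau_{n+1}=T$ if $\tau_n=T$. We count calendar periods backwards and call
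\[
I_k=[T-kh,\,T-(k-1)h),\qquad k=1,\dots,K,
\]
\emph{block} $k$. The symbols $\E_n,\Var_n,\Cov_n$ refer to conditioning on $\F_{\tau_n}$, and
\[
\Delta_n=\tau_{n+1}-\tau_n,\qquad Z_n=R_{\tau_{n+1}}-R_{\tau_n},\qquad\alpha_n=\E_nZ_n,\qquad V_n=\Cov_n(Z_n,Z_n).
\]
For small $h$, which we always assume, \eqref{eq:sd} gives
\begin{equation}\label{eq:V}
\tfrac12\Gamma_n\le V_n\le2\Gamma_n,\qquad\text{where }\Gamma_n=\E_n\int_{\tau_n}^{\tau_{n+1}}c_t\,dt.
\end{equation}
In particular $V_n$ is positive definite on $\{\tau_n<T\}$. Statements about the decision at date $n$ refer to this event.

\begin{definition}
A \emph{plan} is a strategy of the form $u=\sum_nu_n1_{(\tau_n,\tau_{n+1}]}$ with $\F_{\tau_n}$-measurable $u_n$. The Hilbert space of plans is denoted by $\U_h$.
\end{definition}

\section{Optimization Problem}

Let $\gamma>0$. Self $n$ observes the market and the earlier positions, chooses $u_n$, and receives
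\[
J_n=\E_nX-\frac\gamma2\Var_nX,\qquad X=p+\sum_ju_j\cdot Z_j-D.
\]
A \emph{history} at date $n$ is any $\F_{\tau_n}$-measurable vector of positions $(u_0,\dots,u_{n-1})$. A \emph{profile} $\pi$ is a sequence of rules $\pi_n(\omega,u_0,\dots,u_{n-1})$, measurable for the product of $\F_{\tau_n}$ and the Borel sets. After a history, it generates the \emph{continuation} $u_j=\pi_j(u_0,\dots,u_{j-1})$, $j\ge n$. The continuation from date $0$ is the \emph{outcome} of $\pi$.

\begin{definition}\label{def:eq}
A profile is \emph{admissible} if there is a constant $C_\pi$, which may depend on $h$, such that the continuation after every history at every date $n$ satisfies
\begin{equation}\label{eq:adm}
\E_n\int_{\tau_n}^T|u_t|_t^2\,dt\le C_\pi\,(T-\tau_n+\Var_nD).
\end{equation}
An admissible profile is an \emph{equilibrium} if, after every history at every date $n$, no $\F_{\tau_n}$-measurable position gives a larger $J_n$ than the prescribed one when all later selves follow $\pi$. It is \emph{strict} if $J_n$ is strictly smaller wherever the position differs from the prescribed one.
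\end{definition}

Condition \eqref{eq:adm} rules out threats that grow without bound along a run of shocks. It is strong enough to make every equilibrium optimal for a time-consistent criterion such as $-\E_nX^2$. Indeed, given a plan $u$, let $u^{(n)}$ follow $u$ before date $n$ and the equilibrium from then on. The equilibrium inequality shows that $\E X(u^{(n)})^2$ is nondecreasing in $n$, and \eqref{eq:adm} gives $u^{(n)}\to u$ in $\U$. The multiplicity found below is therefore due to time inconsistency.

The next lemma provides the counterpart, on our random dates, of the usual time-consistent strategy; compare \citet[Lemma 3.2]{czichowsky}. It is proved in the Appendix.

\begin{lemma}\label{lem:base}
There are $h_0,C>0$, depending only on $\Lambda$, $\gamma$ and an upper bound for $T$, with the following property. For $h\le h_0$ and $D\in L^2(\F_T)$ there is exactly one plan $\bar u$ such that
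\begin{equation}\label{eq:foc}
\gamma\Cov_n(Z_n,X(\bar u))=\alpha_n\qquad\text{for all }n.
\end{equation}
It satisfies \eqref{eq:adm} with the constant $C$.
\end{lemma}

We call $\bar u$ the \emph{baseline}. Multiplying $p$, $u$ and $D$ by $\gamma$ reduces the problem to $\gamma=1$. We use this normalization from now on, except in the statements of the three theorems and in the closing example.

Put $\bar X=X(\bar u)$ and $\xi_n=\E_{n+1}\bar X-\E_n\bar X$. For a continuation $u$ we call $w=u-\bar u$ its \emph{overlay}, and we define
\begin{gather*}
G_n=\sum_{j\ge n}w_j\cdot Z_j,\qquad a_n=\E_nG_n,\qquad Q_n^2=\E_n\int_{\tau_n}^T|w_t|_t^2\,dt,\\
v_n=a_n-\Cov_n(\bar X,G_n)-\tfrac12\Var_nG_n.
\end{gather*}
Thus $v_n$ is the payoff of self $n$ minus what it would get if the baseline were followed from date $n$ on.

\begin{lemma}\label{lem:rec}
For every continuation,
\begin{align}
v_n&=\E_nv_{n+1}-\tfrac12w_n^\T V_nw_n-\tfrac12\Var_na_{n+1}-\Cov_n(\xi_n+w_n\cdot Z_n,\,a_{n+1}),\label{eq:rec}\\
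v_n&=-\Cov_n\Big(\bar X,\sum_{j\ge n}w_j\cdot\alpha_j\Big)-\tfrac12\Var_nG_n.\label{eq:sum}
\end{align}
\end{lemma}
\begin{proof}
The law of total covariance gives
\[
v_n=\E_nv_{n+1}+w_n\cdot\alpha_n-\Cov_n(\xi_n,w_n\cdot Z_n+a_{n+1})-\tfrac12\Var_n(w_n\cdot Z_n+a_{n+1}).
\]
By \eqref{eq:foc}, $\Cov_n(\xi_n,Z_n)=\alpha_n$, which yields \eqref{eq:rec}. Equation \eqref{eq:foc} also gives $\Cov_n(\bar X,w_j\cdot(Z_j-\alpha_j))=\E_n[w_j\cdot\alpha_j]$ for $j\ge n$. Summing over $j$ yields \eqref{eq:sum}.
\end{proof}

\begin{proposition}\label{prop:unique}
The profile that always prescribes $\bar u$ is a strict equilibrium. It is the only equilibrium whose rules ignore earlier positions. If $\varrho=0$, it is the only equilibrium.
\end{proposition}
\begin{proof}
If all later selves play $\bar u$, then \eqref{eq:rec} reads $v_n=-\frac12w_n^\T V_nw_n$. This proves the first claim. For $\varrho=0$ there are $K$ dates, and it proves the third claim by backward induction. If the rules ignore earlier positions, then \eqref{eq:foc} is the first order condition of self $n$, so the second claim follows from Lemma \ref{lem:base}.
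\end{proof}

\section{Folk Theorem}

\begin{theorem}\label{thm:folk}
Let Assumption \ref{ass} hold and let $\varrho>0$. Suppose that the liability $D_h$ of the game with mesh $h$ is $\F_{T-h}$-measurable and that $D_h\to D$ in $L^2$. Then for every $u\in\U$ there are, for all small $h$, strict equilibria whose outcomes $u^h$ satisfy $\|u^h-u\|\to0$. In particular, every terminal surplus attainable under pre-commitment is an $L^2$ limit of equilibrium surpluses.
\end{theorem}

The proof needs an estimate for the last block and a general construction.

\begin{lemma}\label{lem:last}
Let $D$ be $\F_{T-h}$-measurable. On $\{\tau_n\in I_1\}$, with $s=T-\tau_n$,
\[
\xi_n=\bar u_n\cdot(Z_n-\alpha_n)+\zeta_n,\qquad|\zeta_n|\le Cs,\qquad|c^S\bar u^S_n-\tilde\mu|\le C\sqrt s.
\]
\end{lemma}
\begin{proof}
As $D$ is already known, Lemma \ref{lem:base} gives $\E_j\int_{\tau_j}^T|\bar u_t|_t^2dt\le Cs$ for $j\ge n$. Hence $\E_{n+1}\sum_{j>n}\bar u_j\cdot Z_j$ is bounded by $Cs$. The variable $\zeta_n$ is this quantity minus its $\E_n$-mean.

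The stock coordinates of \eqref{eq:foc} read
\[
\tilde\mu\,\E_n\Delta_n=\Cov_n(Z^S_n,\bar u_n\cdot Z_n+\zeta_n).
\]
In conditional $L^2$ norm, the martingale parts of $Z_n^S$ and $\bar u_n\cdot Z_n$ are $O(\sqrt s)$ and the drift parts are $O(s)$. The covariance of the martingale parts is $c^S\bar u^S_n\,\E_n\Delta_n$. So $(c^S\bar u^S_n-\tilde\mu)\E_n\Delta_n=O(s^{3/2})$, and $\E_n\Delta_n\ge se^{-\varrho s}\ge s/2$.
\end{proof}

At a calendar date, the conditional mean $\bar\alpha$ and variance $\bar V$ of the first coordinate of $Z_n$ are deterministic. They satisfy $\bar\alpha/h\to\tilde\mu_1$ and $\bar V/h\to c^S_{11}$. Let $\chi_n$ be the sign of the first coordinate of $\sigma(W_{\tau_{n+1}}-W_{\tau_n})$. Since $W$ is independent of the dates, $\chi_n$ is a fair coin given $\F_{\tau_n}$. For positive numbers $d_1=h^2,d_2,\dots,d_K$ put
\[
L_k=\bar\alpha\sum_{j\le k}d_j,\qquad P_k=\bar V\sum_{j\le k}d_j^2.
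\]
We call $(d_k)$ \emph{enforceable} if, for all $k\ge2$ and on $\{\tau_n=T-kh\}$,
\begin{equation}\label{eq:enf}
\bar Vd_k^2<L_{k-1}^2+\inf_w\big\{w^\T V_nw+2L_{k-1}\,|\Cov_n(\xi_n+w\cdot Z_n,\chi_n)|\big\}.
\end{equation}

\begin{proposition}\label{prop:constr}
Let $\varrho>0$. There is $h_0>0$ such that the following holds for $h\le h_0$. Let $D$ be $\F_{T-h}$-measurable, let $(d_k)$ be enforceable, and let $u$ be a plan whose $Q_n$ are bounded by a constant. Suppose that on $\{\tau_n\in I_k,\ Q_n>0\}$ we have $k\ge2$ and $v_n>-\frac12P_{k-1}$. Then $u$ is the outcome of a strict equilibrium.
\end{proposition}
\begin{proof}
\textsc{Step 1:} We define the profile. It has four modes $\star,0,+,-$ and starts in $\star$. At the first date where the plan $u$ has $Q_n=0$, mode $\star$ is changed to $0$ before self $n$ acts. Below, $w$ is the position actually chosen minus $\bar u_n$.
\begin{itemize}
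\item Mode $0$ prescribes $\bar u_n$ and is never left.
\item Mode $\star$ prescribes $u_n$. It is kept after obedience and becomes $+$ otherwise.
\item At a shock in block $k\ge2$, mode $\pm$ prescribes $\bar u_n$ and is kept whatever the self does.
\item At the date $T-kh$ with $k\ge2$, mode $\pm$ prescribes $\bar u_n\pm d_k\mathbf e$. It is kept after obedience. Otherwise it becomes $\chi_n\sgn\Cov_n(\xi_n+w\cdot Z_n,\chi_n)$.
\item At every date in block $1$, mode $\pm$ prescribes $\bar u_n\pm(T-\tau_n)^2\mathbf e$. It becomes $0$ after obedience and $\sgn(\xi_n+w\cdot(Z_n-\alpha_n))$ otherwise.
\end{itemize}
The rules are jointly measurable, since the covariance is affine in $w$. In modes $0,\pm$ the overlay is a bounded stock position. In mode $\star$, $Q_n$ is bounded and $T-\tau_n>h$. Together with Lemma \ref{lem:base} this gives admissibility.

Suppose that the mode is $\pm$ at a date $\tau_n\in(T-kh,T-(k-1)h]$ with $k\ge2$. Then $\sum_{j\ge n}w_j\cdot\alpha_j=\pm L_{k-1}$ is deterministic, and \eqref{eq:sum} gives
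\begin{equation}\label{eq:modes}
a_n=\pm L_{k-1},\qquad v_n=-\tfrac12P_{k-1}.
\end{equation}
In block $1$, with $s=T-\tau_n$, mode $\pm$ gives instead
\begin{equation}\label{eq:modes1}
a_n=\pm\tilde\mu_1s^2\,\E_n\Delta_n,\qquad-Cs^5\le v_n\le0.
\end{equation}

\medskip\noindent
\textsc{Step 2:} We check the first four rules, using \eqref{eq:rec} and \eqref{eq:modes}. Under the first and the third rule, $a_{n+1}$ is known at date $n$ and the continuation does not depend on $w$. A deviation therefore loses $\frac12w^\T V_nw>0$. In mode $\star$, a deviation yields at most $-\frac12P_{k-1}$, which is less than obedience yields. Under the fourth rule, obedience yields $-\frac12P_{k-1}-\frac12\bar Vd_k^2$, and a deviation yields
\[
-\tfrac12P_{k-1}-\tfrac12w^\T V_nw-\tfrac12L_{k-1}^2-L_{k-1}\,|\Cov_n(\xi_n+w\cdot Z_n,\chi_n)|.
\]
This is strictly smaller by \eqref{eq:enf}.

\medskip\noindent
\textsc{Step 3:} We check the last rule. By \eqref{eq:rec} and \eqref{eq:modes1}, a deviation yields at most
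\begin{equation}\label{eq:seed}
-\tfrac12w^\T V_nw-\tfrac12\tilde\mu_1\,\E_n\big[\,|\xi_n+w\cdot(Z_n-\alpha_n)|\,(s-\Delta_n)^3\big].
\end{equation}
By Lemma \ref{lem:last} there is $c_0>0$ with $|\sigma^\T\bar u_n^S|\ge2c_0$ for small $h$. If $|\sigma^\T w^S|\ge c_0$, then $w^\T V_nw\ge c_0^2s/4$ by \eqref{eq:V}.

Otherwise $|\sigma^\T(\bar u_n^S+w^S)|\ge c_0$. Condition on $\F_{\tau_n}$ and on the whole of $(\bar W,N,\bar N)$. Then $\Delta_n$ is known, and $(\bar u_n+w)\cdot(Z_n-\alpha_n)$ is Gaussian with variance at least $c_0^2\Delta_n$. Its mean absolute value is at least $c_0\sqrt{2\Delta_n/\pi}$. The event $\{s/4\le\Delta_n\le s/2\}$ has probability at least $\varrho s/8$ given $\F_{\tau_n}$. By Lemma \ref{lem:last}, the expectation in \eqref{eq:seed} is thus at least
\[
\frac{\varrho s}8\Big(c_0\sqrt{\frac s{2\pi}}-Cs\Big)\frac{s^3}8\ge cs^{9/2}.
\]
In both cases a deviation yields at most $-cs^{9/2}$, while obedience yields at least $-Cs^5$. Since $s\le h$, obedience is strictly better for small $h$.
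\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:folk}]
The choice $d_k=L_{k-1}/(2\sqrt{\bar V})$, $k\ge2$, is enforceable. It gives $L_1\ge ch^3$ and $L_k\ge(1+c\sqrt h)L_{k-1}$. Hence
\begin{equation}\label{eq:huge}
P_{k-1}\ge\tfrac14L_{k-2}^2\ge ch^6\exp(ch^{-1/4})\qquad\text{if }kh\ge h^{1/4}.
\end{equation}

Bounded elementary predictable processes are dense in $\U$. Postponing their switching times to the next calendar date shows that there are plans $\tilde u^h\to u$. The variables $\Xi_h=D_h^2+\int_0^T|\tilde u^h_t|_t^2dt$ converge in $L^1$ and so are uniformly integrable. Put $t_h=T-h^{1/4}$, and let $n^*$ be the first $n$ with $\E_n\Xi_h>1/h$ or $\tau_n\ge t_h$. Let $u^h$ follow $\tilde u^h$ before date $n^*$ and $\bar u$ from then on.

For $n\ge n^*$ we have $Q_n=0$. For $n<n^*$, Lemma \ref{lem:base} bounds $Q_n^2$ and $\Var_n\bar X$ by $C/h$, so that $v_n\ge-C/h$. By \eqref{eq:huge} and Proposition \ref{prop:constr}, $u^h$ is the outcome of a strict equilibrium for small $h$.

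Finally, the event $A=\{\tau_{n^*}<t_h\}$ has probability at most $h\,\E\Xi_h\to0$ by the maximal inequality. Applying Lemma \ref{lem:base} at $n^*$, separately on $A$ and on its complement, gives
\[
\|u^h-\tilde u^h\|^2\le C\Big(\E[(1+\Xi_h)1_A]+\E\int_{t_h}^T|\tilde u_t^h|_t^2dt+h^{1/4}+\E\Var(D_h|\F_{t_h})\Big).
\]
All terms tend to zero. For the last one we use $D_h\to D$, martingale convergence, and the fact that $\F_{T-}=\F_T$ up to null sets.
\end{proof}

\section{Sufficiency and Necessity}

From now on there is one stock, no longevity asset and no liability, and $\varrho>0$. The shocks may still come from either $N$ or $\bar N$. Put
\[
\Sigma^2=c^S,\qquad\theta=\frac{\tilde\mu}\Sigma>0,\qquad\kappa=\sqrt{\frac2\pi}\,\frac{|\sigma|}\Sigma\in(0,1),
\]
and define, for $y\ge0$,
\[
F(y)=\sqrt{y^2+1-(1-\kappa y)_+^2},\qquad\Psi(y)=\int_0^y\frac{dz}{F(z)}.
\]
Since $\max(y,\sqrt{\kappa y})\le F(y)\le1+y$, the function $\Psi$ is a bijection of $[0,\infty)$ and $\Psi(y)\ge\log(1+y)$. Let $\varphi$ be its inverse, extended by zero to the negative axis. Thus $\varphi'=F(\varphi)$. The barrier announced in the introduction is
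\[
B(x)=\int_{-\infty}^x\varphi'(r)^2\,dr=\int_0^{\varphi(x)}F(y)\,dy.
\]

\begin{theorem}\label{thm:char}
Consider one stock satisfying Assumption \ref{ass}(i), with $D=0$ and $\varrho>0$. Write $x_n=\theta(T-\tau_n)/\sqrt h$. For every $\eps\in(0,1)$ there is $h_0>0$ such that the following hold for $h\le h_0$.
\begin{enumerate}[(i)]
\item A plan $u$ is the outcome of a strict equilibrium if, for all $n$,
\[
\gamma^2\Sigma^2\,\E_n\int_{\tau_n}^T(u_t-\bar u_t)^2dt\le\theta\sqrt h\,B\big((1-\eps)x_n-\eps\big).
\]
\item In every equilibrium, the continuation $u$ after any history at any date $n$ satisfies
\[
\gamma^2\Sigma^2\,\E_n\int_{\tau_n}^T(u_t-\bar u_t)^2dt\le\theta\sqrt h\,B\big((1+\eps)x_n+\eps\big).
\]
\end{enumerate}
\end{theorem}

In the lemmas and proofs we rescale $R$ so that $\Sigma=1$, and we write $\delta=\theta\sqrt h$. The left-hand sides above are then $Q_n^2$, and $(k-1)\delta<x_n\le k\delta$ in block $k$. The function $F$ enters through the identity
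\begin{equation}\label{eq:F}
F(y)^2=y^2+\min_{z\in\R}\big\{(z-1)^2+2\kappa y|z|\big\},
\end{equation}
where the minimum is attained at $z=(1-\kappa y)_+$.

\begin{lemma}\label{lem:F}
The functions $F$ and $\varphi'$ are nondecreasing, and $F(y)/y$ is nonincreasing. For $r\ge0$ we have $\varphi(x+r)\ge e^r\varphi(x)$ and $B(x+r)\ge e^rB(x)$. On each half-line $[x_0,\infty)$ with $x_0>0$, the functions $\varphi$, $\varphi'$ and $\sqrt B$ are bounded by constant multiples of one another, and their logarithms are Lipschitz. Finally, $x^{-1}\log\varphi(x)\to1$ as $x\to\infty$.
\end{lemma}
\begin{proof}
The function $1-(1-\kappa y)_+^2$ is nondecreasing and concave and vanishes at zero, which gives the monotonicity. The rest follows from $(\log\varphi)'=F(\varphi)/\varphi$, which decreases to $1$, from $0\le(\log\varphi')'=F'(\varphi)\le F(\varphi)/\varphi$, and from $\varphi^2/2\le B\le\varphi F(\varphi)\le F(\varphi)^2=B'$.
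\end{proof}

\begin{lemma}\label{lem:levy}
At all dates, $|\bar u_n-\theta|\le C\sqrt h$ and $\xi_n=\bar u_n(Z_n-\alpha_n)+\zeta_n$, where $\zeta_n$ is a function of $(\tau_n,\tau_{n+1})$ with $|\zeta_n|\le Ch$. At calendar dates, both $\E_n|Z_n-\alpha_n|$ and $\Cov_n(Z_n,\chi_n)$ equal $\kappa\sqrt h\,(1+o(1))$.
\end{lemma}
\begin{proof}
Plans for which $u_n$ is a fixed Borel function of $\tau_n$ form a closed subspace of $\U_h$. By the strong Markov property, the contraction in the Appendix preserves this subspace, so $\bar u$ belongs to it. The baseline gains after a calendar date $t$ are therefore independent of $\F_t$, and they drop out of $\xi_n$ and of \eqref{eq:foc} at earlier dates. Thus $\bar u$ restricted to $[0,t]$ is the baseline for the horizon $t$. Lemma \ref{lem:last} then applies in every block, and its proof shows that $\zeta_n$ depends only on the dates.

At a calendar date,
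\[
\Cov_n(Z_n,\chi_n)=\E_n|\sigma(W_{\tau_{n+1}}-W_{\tau_n})|=\kappa\,\E_n\sqrt{\Delta_n}=\kappa\sqrt h\,(1+o(1)).
\]
It remains to see that the rest of $Z_n-\alpha_n$ is $o(\sqrt h)$ in $L^1$. For any $r>0$, the compensated jumps of size at most $r$ contribute at most $(h\int_{|x|\le r}x^2\vartheta(dx))^{1/2}$. The other jumps and the drift contribute $O(h)$. Let $h\to0$ and then $r\to0$.
\end{proof}

We also use the following consequence of summation by parts. If $\omega\ge0$, then
\begin{equation}\label{eq:abel}
\beta_1\ge\dots\ge\beta_k\ge0\ \text{ and }\ \sum_{j\le i}t_j\le\omega\text{ for all }i\le k\quad\Longrightarrow\quad\sum_{j\le k}\beta_jt_j\le\beta_1\omega.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:char}]
Step 1 proves (i), and Steps 2 to 4 prove (ii). Constants and $o(1)$ terms may depend on $\eps$ and on the market. They do not depend on the block, the history, the plan or the equilibrium. We write $s=T-\tau_n$.

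\medskip\noindent
\textsc{Step 1:} We construct nearly maximal punishments. Let $\eta=\sqrt{1-\eps/2}$ and define recursively $z_k=L_k/\delta$ and $d_k=\eta\theta F(z_{k-1})$ for $k\ge2$. By Lemma \ref{lem:levy}, $\zeta_n$ is conditionally uncorrelated with $\chi_n$. Substitute $w=\bar u_n(z-1)$ in \eqref{eq:enf} and compare term by term with \eqref{eq:F}. The right-hand side of \eqref{eq:enf} is then at least $(1-o(1))\delta^2F(z_{k-1})^2$, while the left-hand side is $(\eta^2+o(1))\delta^2F(z_{k-1})^2$. So $(d_k)$ is enforceable.

We have $z_k=z_{k-1}+\delta'F(z_{k-1})$ with $\delta'=\eta\theta\bar\alpha/\delta=(\eta+o(1))\delta$. By Lemma \ref{lem:F},
\[
\Psi(z_k)-\Psi(z_{k-1})\ge\delta'\frac{F(z_{k-1})}{F(z_k)}\ge\delta'\frac{z_{k-1}}{z_k}\ge\delta'\Big(1-\log\frac{z_k}{z_{k-1}}\Big).
\]
We sum and use $z_1\ge h^3$ and $\log z_k\le\Psi(z_k)$. This gives $(1+\delta')\Psi(z_k)\ge\delta'(k-1+3\log h)$. Hence $\Psi(z_k)\ge\eta^2k\delta-\eps/4$ for all $k$, once $h$ is small. For a date in block $k\ge3$ it follows that
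\[
P_{k-1}\ge\bar V\eta^2\theta^2\sum_{i=1}^{k-2}\varphi'\Big(\eta^2i\delta-\frac\eps4\Big)^2\ge\frac{\bar V}h\,\delta\,B\Big(\eta^2(k-2)\delta-\frac\eps4\Big)\ge(1-o(1))H^2,
\]
where $H^2=\delta B((1-\eps/2)x_n-\eps/2)$.

Let $u$ satisfy the condition in (i), and consider a date with $Q_n>0$. Then $(1-\eps)x_n>\eps$, so $k\ge3$ for small $h$. Lemma \ref{lem:F} gives
\[
Q_n^2\le e^{-\eps(1+x_n)/2}H^2,\qquad H^2\ge\delta B(\eps/2)\,e^{\eps x_n/2}.
\]
Since $\Var_n\bar X\le Cs$, we obtain from \eqref{eq:sum}, \eqref{eq:sd} and \eqref{eq:doob} the general bound
\begin{equation}\label{eq:vup}
|v_n|\le\tfrac12(1+\theta\sqrt s)^2Q_n^2+CsQ_n.
\end{equation}
Here $\theta^2s=\delta x_n$. Thus $(1+\theta\sqrt s)^2\le e^{\sqrt\delta(1+x_n)}$ and $s/H\le C\sqrt\delta\,x_ne^{-\eps x_n/4}=o(1)$. Consequently $-v_n\le\frac12(e^{-\eps/4}+o(1))H^2<\frac12P_{k-1}$. Proposition \ref{prop:constr} proves (i).

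\medskip\noindent
\textsc{Step 2:} We bound the punishments in an arbitrary equilibrium. Put
\[
\bar x_k=\frac\eps2+(1+\eps)k\delta,\qquad y_k=\varphi(\bar x_k),\qquad F_k=F(y_k),\qquad M_k=\delta\sum_{j=1}^kF_j^2.
\]
Comparing sums with integrals and using Lemma \ref{lem:F}, we find
\begin{gather}
B(\bar x_k)-B(\bar x_0)\le(1+\eps)M_k\le B(\bar x_{k+1})-B(\bar x_0),\label{eq:M}\\
(1+\eps)\,\delta\sum_{j=1}^kF_j\le(1+o(1))(y_k-y_0).\label{eq:y}
\end{gather}
In particular $y_k^2$, $F_k^2$ and $1+M_k$ are bounded by constant multiples of one another.

Fix an equilibrium. Let $A_k$ be the smallest constant such that
\[
\theta\,\E_n\int_{\tau_n}^T|w_t|\,dt\le A_k\qquad\text{on }\{\tau_n\ge T-kh\}
\]
for every $n$ and the continuation after every history. It is finite by admissibility, it bounds $|a_n|$ on the same event, and $A_0=0$. We prove by induction that
\begin{equation}\label{eq:ind}
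A_k\le\delta y_k.
\end{equation}
Assume this for all indices below $k$, and consider a history at a date $n$ in block $i\le k$.

A self in block $j$ can choose the overlay $0$. By \eqref{eq:rec} and Lemma \ref{lem:levy}, its payoff then falls short of the conditional mean of the next self's payoff $v$ by at most $C\sqrt hA_j+\frac12A_j^2$. We call this shortfall its loss. It is at most $C(h+A_j^2)$, and at most $C\delta^2F_j^2$ if $j<k$. For $j<k$, the self at the calendar date $T-jh$ can instead hold $z$ times its baseline position, where $z=(1-\kappa y_j)_+$. By \eqref{eq:rec}, Lemma \ref{lem:levy} and \eqref{eq:F}, its loss is then at most
\[
\tfrac12(1+o(1))\,\delta^2\big((z-1)^2+y_j^2+2\kappa y_jz\big)+Ch\delta y_j=\tfrac12(1+o(1))\,\delta^2F_j^2.
\]

Let the calendar selves of the blocks $j<i$ make the second choice, and all other selves from date $n$ on the first. Apply the equilibrium inequality successively at the histories so created. It shows that $v_n$ is at least $\E_nv_l$ minus the expected losses before date $l$, where $v_l$ belongs to the equilibrium continuation at date $l$. By admissibility and \eqref{eq:vup}, $v_l$ is bounded uniformly in $l$ and vanishes on $\{\tau_l=T\}$. So $\E_nv_l\to0$ as $l\to\infty$. The expected number of shocks in a block is $\varrho h$, and therefore
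\begin{equation}\label{eq:vlow}
-v_n\le\tfrac12(1+o(1))\,\delta M_i+C(h+A_i^2).
\end{equation}

\medskip\noindent
\textsc{Step 3:} We deduce a bound on $Q_n$. For the equilibrium continuation put $g_j=\theta|w_j|\Delta_j$. Since $g_j$ is known at date $j+1$,
\[
\E_n\Big(\sum_{j\ge n}g_j\Big)^2=\E_n\sum_{j\ge n}g_j^2+2\,\E_n\sum_{j\ge n}g_j\,\E_{j+1}\sum_{l>j}g_l\le\delta^2Q_n^2+2A_i^2=:r^2.
\]
The drift part of $G_n$ thus has conditional $L^2$ norm at most $r$. By \eqref{eq:doob}, that of $\sum_{j\ge n}w_j\alpha_j$ is at most $2r$. Now \eqref{eq:sum} and Young's inequality give
\[
-v_n\ge\tfrac12(Q_n-r)_+^2-C\sqrt s\,r\ge\tfrac12(1-h^{1/4})Q_n^2-Ch^{-1/4}r^2-Ch^{1/4}s.
\]
We have $s\le ih\le C\delta M_i$, because $F_j\ge F_0>0$. Combining this with \eqref{eq:vlow}, we obtain for all dates in blocks $i\le k$
\begin{equation}\label{eq:Q1}
Q_n^2\le(1+o(1))\,\delta M_i+o(\delta)+Ch^{-1/4}A_i^2.
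\end{equation}
For a date in block $k$, the Cauchy-Schwarz inequality gives $\theta\,\E_n\int_{\tau_n}^T|w_t|dt\le\delta Q_n+A_{k-1}$. By \eqref{eq:Q1},
\[
A_k\le\delta y_{k-1}+C\delta^{3/2}y_k+C\delta h^{-1/8}A_k.
\]
As $A_k$ is finite, $A_k\le2\delta y_k$ for small $h$. The last term in \eqref{eq:Q1} is therefore $o(\delta)(1+M_i)$ for every $i\le k$. Hence there is $\omega=\omega(h)\to0$, $\omega\ge0$, such that
\begin{equation}\label{eq:Q2}
Q_n^2\le\delta\big((1+\omega)M_i+\omega\big)\qquad\text{at all dates in blocks }i\le k.
\end{equation}

\medskip\noindent
\textsc{Step 4:} We close the induction. For a date $n$ in block $k$ define $q_j\ge0$ by
\[
\delta^2q_j^2=\E_n\int_{I_j\cap[\tau_n,T]}w_t^2\,dt,\qquad j\le k.
\]
Apply \eqref{eq:Q2} at date $n$ and at the later calendar dates. The tower property gives
\[
\delta\sum_{j\le i}\big(q_j^2-(1+\omega)F_j^2\big)\le\omega\qquad\text{for all }i\le k.
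\]
We use $q_j\le\frac12(F_j+q_j^2/F_j)$, then \eqref{eq:abel} with $\beta_j=1/F_j$, and then \eqref{eq:y}. For small $h$ this yields
\[
\frac\theta\delta\,\E_n\int_{\tau_n}^T|w_t|\,dt\le\delta\sum_{j\le k}q_j\le(1+\omega)\,\delta\sum_{j\le k}F_j+\frac\omega{F_0}\le y_k-y_0+\frac\omega{F_0}\le y_k.
\]
This proves \eqref{eq:ind}, so \eqref{eq:Q2} holds in all blocks. Once $\omega\le\min(\eps,B(\eps/2))$, \eqref{eq:M} turns it into $Q_n^2\le\delta B(\bar x_{k+1})$ in block $k$. Since $\bar x_{k+1}\le(1+\eps)x_n+\eps$ for small $h$, (ii) follows.
\end{proof}

\section{Explicit price of time consistency}

We remain in the setting of Section 5. Let $J^*$ be the supremum of $J_0$ over all of $\U$, that is, the value under pre-commitment with continuous trading. Let $J_h^+$ and $J_h^-$ be the supremum and the infimum of $J_0$ over all equilibrium outcomes. Define $\Phi$ by
\[
d\Phi_t=-\frac\theta\Sigma\,\Phi_{t-}\,dR_t,\qquad\Phi_0=e^{\theta^2T}.
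\]
Then $\E\Phi_T=1$ and $\E\Phi_T^2=e^{\theta^2T}$. We do not require $\Phi$ to be positive.

\begin{theorem}\label{thm:price}
Consider one stock satisfying Assumption \ref{ass}(i) and $\int x^4\vartheta(dx)<\infty$, with $D=0$ and $\varrho>0$. Then $J^*=p+(e^{\theta^2T}-1)/(2\gamma)$ and
\begin{equation}\label{eq:price}
\lim_{h\to0}\frac{J^*-J_h^+}{\sqrt h}=\frac\theta{2\gamma}\int_0^\infty\frac{\E\big[(|\Phi_T-1|-F(y))_+^2\big]}{F(y)}\,dy\ \in(0,\infty).
\end{equation}
Moreover, $\sqrt h\,\log(-J_h^-)\to2\theta T$. Both limits are unchanged if only strict equilibria are allowed.
\end{theorem}
\begin{proof}
\textsc{Step 1:} We recall the pre-commitment solution, which is classical; see \citet{schweizer}. Put $u^*_t=\theta\Phi_{t-}$, so that $X(u^*)=p+\Phi_0-\Phi_T$. For $u\in\U$, the product rule shows that $f(t)=\E[\Phi_t\int_0^tu\,dR]$ solves $f'=-\theta^2f$ with $f(0)=0$. Hence $f=0$, and expanding the variance gives
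\begin{equation}\label{eq:loss}
J_0(u^*)-J_0(u)=\tfrac12\Var\int_0^T(u_t-u^*_t)\,dR_t.
\end{equation}
So $J^*=J_0(u^*)$, which has the stated value. The usual estimates for linear equations give $\sup_t\E\Phi_t^4<\infty$ and $\E(\Phi_t-\Phi_r)^2\le C|t-r|$. The substitution $y=\varphi(x)$ turns the integral in \eqref{eq:price} into
\[
\mathcal I=\int_0^\infty\E\big[(|\Phi_T-1|-\varphi'(x))_+^2\big]\,dx.
\]
The integrand is at most $C\min(1,\varphi'(x)^{-2})$ and tends to $\Var\Phi_T>0$ as $x\to0$. Thus $0<\mathcal I<\infty$.

\medskip\noindent
\textsc{Step 2:} We bound the loss from above. Fix $\eps\in(0,\frac12)$ and put
\[
r_k=\theta\sqrt{1-\eps}\;\varphi'\big((1-\eps)(k-2)\delta-\eps\big).
\]
Then $h\sum_{j\le k}r_j^2\le\delta B((1-\eps)(k-1)\delta-\eps)$. By Theorem \ref{thm:char}(i), for small $h$ every plan with $|w_n|\le r_k$ in each block $k$ is the outcome of a strict equilibrium.

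In block $k$ take as overlay the number $\theta(\Phi_{T-kh}-1)$, truncated to $[-r_k,r_k]$. By Lemma \ref{lem:levy}, $u-u^*$ is the sum of a process of norm $O(\sqrt h)$ and of the truncation error. In block $k$ the latter has second moment
\[
e_k=\E\big[(\theta|\Phi_{T-kh}-1|-r_k)_+^2\big]\le C\min(1,r_k^{-2})\le Ce^{-k\delta}.
\]
The blocks with $kh>h^{1/4}$ contribute less than any power of $h$. On the others we use \eqref{eq:sd} with $s\le h^{1/4}$; the conditional mean of the corresponding gain is smaller by a factor $O(h^{1/8})$. Since $h\sum_ke_k=O(\sqrt h)$, \eqref{eq:loss} gives $J^*-J_0(u)\le\frac12h\sum_ke_k+o(\sqrt h)$. By dominated convergence,
\[
\limsup_{h\to0}\frac{J^*-J_h^+}{\sqrt h}\le\frac\theta2\int_0^\infty\E\Big[\Big(|\Phi_T-1|-\sqrt{1-\eps}\,\varphi'\big((1-\eps)x-\eps\big)\Big)_+^2\Big]dx.
\]
The right-hand side tends to $\theta\mathcal I/2$ as $\eps\to0$.

\medskip\noindent
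\textsc{Step 3:} We bound the loss from below. Fix $\ell,\eps>0$ and put $k=\lfloor\ell/\delta\rfloor$ and $t=T-kh$. Let $u$ be any equilibrium outcome, with overlay $w$. For $j\le k$ define
\[
f_j=\varphi'(\eps+j\delta),\qquad\delta^2q_j^2=\E\Big[\int_{I_j}w_r^2\,dr\,\Big|\,\F_t\Big],\qquad z=|\Phi_t-1|.
\]
Theorem \ref{thm:char}(ii) holds with an arbitrarily small parameter, and $B$ is uniformly continuous on bounded sets. Hence, uniformly in $i\le k$ and in the equilibrium,
\[
\delta\sum_{j\le i}q_j^2\le B(i\delta)+o(1)\le\delta\sum_{j\le i}f_j^2+o(1).
\]
The function $r\mapsto(z-\sqrt r)_+^2$ is convex, so
\[
(z-q_j)_+^2\ge(z-f_j)_+^2-(z/f_j-1)_+\,(q_j^2-f_j^2).
\]
The weights $(z/f_j-1)_+$ are nonincreasing in $j$ and at most $z/\varphi'(\eps)$. The triangle inequality and \eqref{eq:abel} therefore give
\[
\E\Big[\int_t^T\big(w_r-\theta(\Phi_t-1)\big)^2dr\,\Big|\,\F_t\Big]\ge\delta^2\sum_{j\le k}(z-q_j)_+^2\ge\delta^2\sum_{j\le k}(z-f_j)_+^2-o(\delta)\,z.
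\]
On $(t,T]$, the process $u-u^*$ differs from $w-\theta(\Phi_t-1)$ by a process of squared norm $O(h)$, because $T-t=O(\sqrt h)$. We bound the variance in \eqref{eq:loss} from below by the mean conditional variance given $\F_t$, and apply \eqref{eq:sd}. This yields
\[
\liminf_{h\to0}\frac{J^*-J_h^+}{\sqrt h}\ge\frac\theta2\int_0^\ell\E\big[(|\Phi_T-1|-\varphi'(\eps+x))_+^2\big]\,dx.
\]
Letting $\eps\to0$ and $\ell\to\infty$ completes the proof of \eqref{eq:price}.

\medskip\noindent
\textsc{Step 4:} We treat the worst equilibrium. We have $J_0(u)=J_0(\bar u)+v_0$, and $J_0(\bar u)$ is bounded in $h$. By \eqref{eq:vup}, Theorem \ref{thm:char}(ii) and Lemma \ref{lem:F}, every outcome satisfies
\[
|J_0(u)|\le\exp\Big(\big(2(1+\eps)\theta T+o(1)\big)/\sqrt h\Big).
\]
Conversely, the deterministic overlay equal to $r_k$ in block $k$ gives a strict equilibrium outcome by Step 2. For it, \eqref{eq:sum} gives $v_0=-\frac12Q_0^2+O(Q_0)$, where $Q_0^2\ge hr_K^2$ and $\sqrt h\log r_K\to(1-\eps)\theta T$. Let $\eps\to0$.
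\end{proof}

The limit \eqref{eq:price} does not depend on which jumps count as shocks, nor on their rate $\varrho>0$. It does depend on the law of returns beyond their mean and variance. To see this, keep $\tilde\mu$ and $\Sigma$ fixed, let $|\sigma|\to0$, and rescale a fixed jump part to make up the variance. Then $F(y)\to y$, and $\Phi_T$ converges in $L^2$ to a nonconstant variable. By Fatou's lemma the integral in \eqref{eq:price} tends to infinity.

\begin{example}
The stock parameters of \citet{bs} are $\tilde\mu=0.04$, $\sigma=0.1$, and jumps of size $0.1$ at rate $3$. They take $\gamma=2$. Hence $\Sigma=\theta=0.2$. If the whole variance is ascribed to Brownian motion and there are no shocks, the unique equilibrium has $J_0-p=\theta^2T/(2\gamma)$ for every small $h$. This equals $0.100$ for $T=10$ and $0.250$ for $T=25$. If the jumps are present and the insurer rebalances at them, $J_h^+-p$ tends to approximately $0.123$ and $0.430$, while $J_h^-$ tends to $-\infty$.
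\end{example}

We close with the cases that are not covered. The bound on the Sharpe ratio in Assumption \ref{ass} excludes the square-root mortality model of \citet{bs} when its Brownian risk carries a premium. Theorems \ref{thm:char} and \ref{thm:price} are proved for one stock with a Brownian part and no liability, and we do not determine the rate for a pure jump stock.

\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\section*{Appendix}

We use a contraction in a weighted norm, as \citet{prs} do for the F\"ollmer-Schweizer decomposition.

\begin{proof}[Proof of Lemma \ref{lem:base}]
Take $\gamma=1$. Equation \eqref{eq:foc} reads $\bar u=f-\mathcal K\bar u$, where
\[
f_n=V_n^{-1}\big(\alpha_n+\Cov_n(Z_n,D)\big),\qquad(\mathcal Ku)_n=V_n^{-1}\Cov_n\Big(Z_n,\sum_{j>n}u_j\cdot Z_j\Big).
\]
For $U\in L^2$, the regression coefficient $x=V_n^{-1}\Cov_n(Z_n,U)$ satisfies
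\begin{equation}\label{eq:reg}
x^\T V_nx\le\Var_n(\E_{n+1}U).
\end{equation}
Also $(x\cdot\alpha_n)^2\le\Lambda^2\,\E_n\Delta_n\;x^\T\Gamma_nx$ for all $x$, so that $\alpha_n^\T V_n^{-1}\alpha_n\le2\Lambda^2\E_n\Delta_n$. Summing over the dates and using \eqref{eq:V}, we get
\begin{equation}\label{eq:f}
\E_n\int_{\tau_n}^T|f_t|_t^2\,dt\le8\Lambda^2(T-\tau_n)+4\Var_nD.
\end{equation}

Let $u\in\U_h$, extended by zero to negative times. For $t\le T$ put $U_t=\sum_j1_{\{\tau_j\ge t\}}u_j\cdot\alpha_j$. On $\{\tau_n\ge t\}$, the variables $\E_{n+1}\sum_{j>n}u_j\cdot Z_j$ and $\E_{n+1}U_t$ differ by an $\F_{\tau_n}$-measurable term. By \eqref{eq:reg}, \eqref{eq:doob} and the Cauchy-Schwarz inequality, for any $\beta>0$,
\begin{align*}
\E\sum_n1_{\{\tau_n\ge t\}}(\mathcal Ku)_n^\T V_n(\mathcal Ku)_n&\le\E U_t^2\le4\,\E\Big(\int_t^T|u_r\cdot b_r|\,dr\Big)^2\\
&\le\frac{8\Lambda^2}\beta\,e^{-\beta t/2}\,\E\int_t^Te^{\beta r/2}|u_r|_r^2\,dr.
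\end{align*}
Write $\|u\|_\beta^2=\E\int_0^Te^{\beta r}|u_r|_r^2dr$. Multiplying by $\beta e^{\beta t}$ and integrating over $t\in(-\infty,T]$ gives
\[
\E\sum_ne^{\beta\tau_n}(\mathcal Ku)_n^\T V_n(\mathcal Ku)_n\le\frac{16\Lambda^2}\beta\,\|u\|_\beta^2.
\]
Take $\beta=128e\Lambda^2$ and $h\le1/\beta$. By \eqref{eq:V}, $\|\mathcal Ku\|_\beta^2$ is at most $2e$ times the left-hand side. Hence $\|\mathcal Ku\|_\beta\le\frac12\|u\|_\beta$, which proves existence and uniqueness.

Finally, fix $n$ and $A\in\F_{\tau_n}$, and let $\mathcal P$ be multiplication by $1_A1_{(\tau_n,T]}$. Since $\mathcal P\mathcal K=\mathcal P\mathcal K\mathcal P$, we have $\|\mathcal P\bar u\|_\beta\le2\|\mathcal Pf\|_\beta$. Thus $\|\mathcal P\bar u\|^2\le4e^{\beta T}\|\mathcal Pf\|^2$. As $A$ is arbitrary, \eqref{eq:f} gives \eqref{eq:adm}.
\end{proof}

\end{document}
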